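\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Identifying marginal population effects of vaccination from individually randomized trials when contacts are reciprocal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vaccine that makes its recipients less careful can protect them and still increase the number of infections in the population. We show that an individually randomized trial can identify the effect of vaccinating one more person on this number, including behavioral effects and all generations of transmission. Neither the contact network nor the outcomes of nonparticipants are used. The trial instead records, after an epidemic wave, the exposures of participants who have already been infected. We prove an exact identity for Reed--Frost epidemics on any finite network. It requires reciprocal contact intensities that are stable over time, a common importation rate after the wave, and exposures that are recorded with known probability and grouped by outbreak. The importation rate must be known to obtain the size of the effect, but not its sign. Under bounded contact intensities and a positive minimum outside risk during the wave, a single epidemic gives estimation error of order $n^{-1/2}+n/N$ with $n$ participants among $N$ people, uniformly over networks. A large-population version allows heterogeneous susceptibility, reinfection and any background coverage.
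\end{abstract}

\section{Introduction}

People who know that they are vaccinated may take more risks. Stensrud, Nevo and Obolski \cite{sno} formalized this by separating the vaccine from the message about vaccination status. They defined immunological, behavioral and total effects, and identified them in blinded trials that measure participants' beliefs. Later work has given bounds under confounded beliefs \cite{axelrod} and used infections not targeted by the vaccine \cite{etievant,goncalves}. These results concern the recipient's own risk. A formal treatment of interference was left open in \cite{sno}, and the behavioral component of spillover is named as a topic for future work in \cite{goncalves}.

The gap matters for policy, because an additional contact can carry infection in both directions. Transmission models have long shown that risk compensation can make a vaccination program harmful \cite{blower}. In Section~\ref{sec:example} we show that the risks in the influenza example of \cite{sno}, where the total efficacy is 30\%, are compatible with an increase in infections in the population.

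Direct effects can be estimated under unknown but limited interference \cite{savje}. The methods we know for indirect effects need more: groups with different coverage \cite{hudgens,perez}, an observed network \cite{ogburn,liwager}, additive effects together with population outcomes before and after treatment \cite{yu}, or interference that passes through an observed price \cite{munro}. A trial that enrolls a small scattered sample during one epidemic usually has none of these.

In this article we use a different source of information, the reciprocity of contacts. The people to whom a participant would pass an infection, directly or through others, are in distribution the people from whom a newly imported infection would reach that participant. The participant's exposure to imported outbreaks therefore measures how many infections depend on them. Our main result (Proposition~\ref{prop:main}) turns this into an endpoint whose mean is exactly proportional to the number of infections attributable to the participant, averaged over follow-up. It holds for Reed--Frost epidemics on every finite network with stable reciprocal intensities, given a common importation rate and a known recording probability. Immune and behavioral responses may depend arbitrarily on a person's place in the network.

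We then give versions that use only infections, under further assumptions on protection, and a version for large populations with heterogeneous susceptibility. Finally, under bounded contact intensities and a minimum outside risk, we justify confidence intervals from one epidemic when the trial is small relative to the population. Except in Proposition~\ref{prop:rebound}(b), the effects are marginal effects at the current coverage.

Several ingredients are classical. These are the representation of Reed--Frost epidemics by undirected percolation \cite{grassberger,barbour}, susceptibility sets \cite{ballneal}, and the use of a weak uniform source, or ghost field, to measure cluster sizes \cite{aizenman}. In symmetric linear network games, a player's action similarly reflects their influence \cite{ballester}. To our knowledge, the endpoint and the resulting identification of population effects are new.

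\section{Preliminaries}\label{sec:prelim}

Consider a population of $N$ people. As in \cite{sno}, let $a\in\{0,1\}$ denote vaccination and let $m\in\{-1,0,1\}$ denote the message: blinded, told unvaccinated, or told vaccinated. We call $r=(a,m)$ a \emph{regime}, and $o=(0,0)$ the status quo. Given regimes $r_1,\dots,r_N$, the epidemic evolves as follows, with all counts and coin flips independent.

\begin{enumerate}
\item[(i)] If person $j$ is infected, $j$ makes a Poisson number of infectious contacts with each $k\ne j$, with mean $c_{jk}(r_j,r_k)$.
\item[(ii)] A contact received at date $t$ infects a never-infected person $j$ with probability $\theta_j^{r_j}(t)$, where $\theta_j^{o}\equiv1$. Infection gives lasting immunity.
\item[(iii)] At date $0$, person $j$ receives a Poisson number of contacts from outside the population, with mean $e_j(r_j)$. The resulting epidemic, run to completion, is the \emph{wave}.
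\item[(iv)] During the follow-up period $(0,\tau]$, each person receives outside contacts according to a Poisson process. Each resulting outbreak ends before the next begins. Its contacts and infections carry the date of the outside contact that started it.
\end{enumerate}

This is a Reed--Frost model on a weighted network, with the same intensities during and after the wave. The wave may infect any fraction of the population. The quantities $c$, $e$ and $\theta$ are unknown and may differ between all people. Thus a message may add, remove or redirect contacts, and protection may be leaky, all-or-nothing or waning. Random parameters are covered by conditioning on them.

Let $Z_i^r(t)$ be the number of people infected by date $t$ when person $i$ has regime $r$ and all others have regime $o$. Let $Z_i^\emptyset(t)$ be this number when $i$ is removed from the population. The mean number of infections attributable to a person under regime $r$ is
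\[
\psi^r(t)=\frac1N\sum_{i=1}^N\E\{Z_i^r(t)-Z_i^\emptyset(t)\}.
\]
It includes the person's own infection. It excludes people whom the person infects but who would have been infected by date $t$ anyway. Our targets are
\begin{equation}\label{eq:target}
\Delta_t(r,r')=\psi^r(t)-\psi^{r'}(t),\qquad
\bar\Delta(r,r')=\frac1\tau\int_0^\tau\Delta_t(r,r')\,dt .
\end{equation}
The term $Z_i^\emptyset$ cancels, so $\Delta_t$ is the effect of changing one random person's regime on the total number of infections, and $\Delta_0$ is the effect on the size of the wave. This is the average overall effect of Hu, Li and Wager \cite{hu}. If everyone independently receives $r$ instead of $o$ with probability $p$, then $\Delta_t(r,o)$ is the derivative of the expected attack rate at $p=0$.

\section{Population effects and target trials}

\subsection{Conventional trial}

We use two assumptions about the population.

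\begin{assumption}[Reciprocity]\label{a:rec}
$c_{jk}(r,r')=c_{kj}(r',r)$ for all $j,k,r,r'$.
\end{assumption}

Assumption~\ref{a:rec} holds when transmission is proportional to time spent together, a common premise of models based on contact surveys \cite{wallinga}. It allows any clustering and any variation in the number of contacts. It can fail when people differ in biological infectiousness.

\begin{assumption}[Common importation rate]\label{a:imp}
During $(0,\tau]$, outside contacts arrive at the same rate $h>0$ for every person and regime.
\end{assumption}

A conventional trial records infection during the wave. The next proposition shows that this does not determine the sign of the population effect, even if all six regimes are assigned. Without reciprocity, complete exposure histories do not determine it either.

\begin{proposition}\label{prop:no}
Fix a per-contact efficacy $v\in(0,1)$ and a number $\Lambda>0$. There are populations I, II and III satisfying Assumption~\ref{a:imp}, with $\theta_j^{(a,m)}\equiv1-av$, such that for all $t\in[0,\tau]$ the effect $\Delta_t((1,1),o)$ is negative in I and exceeds $\Lambda$ in II and III. Moreover, for every person placed alone in any regime:
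\begin{enumerate}
\item[(a)] the risk of infection in the wave is the same in I and II, which both satisfy Assumption~\ref{a:rec};
\item[(b)] the joint law of the infection date and all contacts received is the same in I and III.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:no} for a proof.

\subsection{A trial that records re-exposures}

Suppose now that participants are followed after the wave, and that follow-up continues after their own infection.

\begin{assumption}[Recording]\label{a:obs}
The participant's infection date $T$ is observed, with $T=\infty$ if there is no infection. Each infectious contact received in $(0,\tau]$, from inside or outside the population, is independently recorded, together with its date, with known probability $\eta\in(0,1]$.
\end{assumption}

The source of a contact is not recorded. Digital exposure notifications \cite{ferretti} are one candidate for such a measurement. Let $X(s)$ be the number of recorded contacts with date $s$, that is, from the outbreak imported at $s$. Define the \emph{re-exposure score}
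\begin{equation}\label{eq:score}
R(t)=\sum_{T<s\le t}\omega\{X(s)\},\qquad \omega(x)=(1+1/\eta)^x-1 .
\end{equation}
A participant who is never infected has score zero. If no outbreak produces more than one recorded contact, $\eta R(t)$ is simply the number of recorded exposures after infection. We write $R_i^r(t)$ for the score when $i$ alone has regime $r$, write $R^r(t)$ when $i$ is drawn uniformly at random, and omit $t$ when $t=\tau$.

\begin{proposition}\label{prop:main}
Under Assumptions~\ref{a:rec}--\ref{a:obs}, for every person $i$, regime $r$ and $t\in[0,\tau]$,
\begin{equation}\label{eq:main}
\E\{R_i^r(t)\}=h\int_0^t\E\{Z_i^r(s)-Z_i^\emptyset(s)\}\,ds .
\end{equation}
Consequently,
\begin{equation}\label{eq:contrast}
\bar\Delta(r,r')=\frac{\E(R^r)-\E(R^{r'})}{h\tau},
\end{equation}
and for $t<\tau$, $h\Delta_t(r,r')$ is the right derivative of $\E\{R^r(t)\}-\E\{R^{r'}(t)\}$.
\end{proposition}
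See Appendix~\ref{app:main} for a proof.

The left side of \eqref{eq:main} involves one person's record, and the right side involves the whole population. To see why they agree, consider a group of $k$ uninfected people who would all be infected if one of them were, and whose total contact intensity with an infected participant is $c$. The participant infects the group with probability $1-e^{-c}$. If the group is spared, importations reach it at rate $hk$, so its size enters the participant's exposure rate. The spared groups tend to be those with weak ties to the participant. The weight $\omega$ corrects this selection exactly, since its mean is $e^c-1$ and $e^{-c}(e^c-1)=1-e^{-c}$.

Appendix~\ref{app:main} also covers three departures from the assumptions. First, if importation rates $h_j$ differ, \eqref{eq:main} holds with an infection of $j$ weighted by $h_j$ instead of $h$. Second, if the vaccine also scales down the recipient's outgoing intensities, the right side of \eqref{eq:contrast} is an upper bound on the effect of vaccination versus no vaccination, so a finding of benefit is conservative. Third, the identity holds at any background coverage of an all-or-nothing vaccine with lasting protection.

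\subsection{Immunological and behavioral components}

The total population effect splits as
\[
\bar\Delta\{(1,1),(0,0)\}=\bar\Delta\{(1,0),(0,0)\}+\bar\Delta\{(1,1),(1,0)\}.
\]
If vaccination affects contacts only through the message, the first term is immunological and the second is behavioral. These are the population counterparts of the effects in \cite{sno}.

Let $A$ and $M$ be the assigned vaccine and message, $L$ discrete baseline covariates, $S$ a side effect and $B\in\{0,1\}$ the belief about vaccination status. In this subsection we assume, as in \cite{sno}, no interference \emph{among participants}: a participant's data under $r$ have the law that they would have if that participant were alone in regime $r$. Section~\ref{sec:est} removes this assumption for randomized contrasts.

\begin{proposition}\label{prop:trial}
Suppose that Assumptions~\ref{a:rec}--\ref{a:obs} hold, that $h$ is known, and that participants are sampled at random and do not interfere with each other.
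\begin{enumerate}
\item[(a)] A trial that randomizes $r$ against $r'$ identifies $\bar\Delta(r,r')$. In particular, an open-label trial identifies the total population effect.
\item[(b)] Suppose that, in the hypothetical trial that randomizes all six regimes, $B=M$ whenever $M\in\{0,1\}$, $R\indep M\mid L,A,S,B$ and $S\indep M\mid L,A$. Suppose also that $\Pr(B=b\mid L,A,S)>0$ for $b=0,1$ in the blinded trial. Then the blinded trial identifies both components, through \eqref{eq:contrast} and, for $a,m\in\{0,1\}$,
\begin{multline*}
\E(R^{(a,m)})=\sum_{l,s}\E(R\mid L=l,A=a,S=s,B=m)\\
\times\Pr(S=s\mid L=l,A=a)\Pr(L=l).
\end{multline*}
\end{enumerate}
If $h$ is unknown, the signs of these effects and the ratios between them are still identified.
\end{proposition}
See Appendix~\ref{app:trial} for a proof. The formula in (b) is that of Proposition~2 in \cite{sno}, with $R$ in place of infection. Part (a) needs no assumption about beliefs.

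\subsection{Effects identified from the rebound in infections}

After a wave, the vaccine arm contains more people who are still susceptible. The resulting excess incidence is usually regarded as a source of bias \cite{lipsitch}. When protection ends with the wave, this excess measures the immunological population effect.

\begin{proposition}\label{prop:rebound}
Suppose that Assumptions~\ref{a:rec} and~\ref{a:imp} hold. Suppose that $c$ and $e$ do not depend on vaccination given the messages, that $\theta_j^{(0,m)}\equiv1$, and that $\theta_j^{(1,m)}(t)=1$ for $t>0$.
\begin{enumerate}
\item[(a)] Let $g_a=\lim_{t\downarrow0}t^{-1}\Pr(0<T\le t)$ for a random person placed alone in regime $(a,m)$. Then
\[
\Delta_0\{(1,m),(0,m)\}=-(g_1-g_0)/h .
\]
\item[(b)] Let any set of people be vaccinated, with all messages held fixed. Let $P$ be the set of vaccinees who received an infectious contact in the wave but were not infected. The expected number of infections in the wave averted by the entire campaign equals
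\[
\lim_{t\downarrow0}\frac{\Pr\{\text{some member of $P$ is infected in }(0,t]\}}{ht}.
\]
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:rebound} for a proof. Part (a) uses infection dates only. Part (b) concerns a campaign of any size, but requires knowing which vaccinees were exposed.

\subsection{Heterogeneous susceptibility, reinfection and positive coverage}\label{sec:large}

So far the network was arbitrary, but every unvaccinated person was infected by their first contact. We now allow general susceptibility, and in exchange use the multitype final-size model for a large population with weak individual ties \cite{diekmann}.

There are finitely many unobserved types $x$, with proportions $\pi_x$. A fraction $p_r$ of each type has regime $r$, so the class $\alpha=(x,r)$ has mass $\mu_\alpha=\pi_xp_r$. On the scale of cumulative force of infection $\ell$, a person's exposures form a Poisson process of rate one. Let $W(\ell)$ be the number of infections caused by exposures up to $\ell$, and let $w_\alpha(\ell)$ be its mean in class $\alpha$. The cumulative force due to the wave and to importations up to date $t$ solves
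\begin{equation}\label{eq:final}
\lambda_\alpha(t)=e_\alpha+ht+\sum_\gamma\beta_{\alpha\gamma}\,\mu_\gamma\, w_\gamma\{\lambda_\gamma(t)\}.
\end{equation}
In this model, $\Delta_t(r,r')$ denotes the derivative of the per capita number of infections, $\sum_\alpha\mu_\alpha w_\alpha\{\lambda_\alpha(t)\}$, as mass is moved from $p_{r'}>0$ to $p_r$. Its average over $[0,\tau]$ is again $\bar\Delta(r,r')$.

\begin{assumption}[Reciprocal mixing]\label{a:large}
The matrix $\beta$ is symmetric and nonnegative, and $e_\alpha>0$. Each $w_\alpha$ is nondecreasing, concave and continuously differentiable, with $w_\alpha(0)=0$. Equation \eqref{eq:final} has a finite nonnegative solution for every $t\in[0,\tau]$.
\end{assumption}

Concavity holds for mixtures of leaky and all-or-nothing responses, including those with reinfection at reduced susceptibility. Symmetry expresses reciprocal contacts and a common mean infectiousness per infection.

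Suppose that each exposure of a previously infected participant is recorded with probability $\eta$, given the past. Define
\[
R_*=\eta^{-1}\sum W(\ell-),
\]
where the sum is over recorded exposures with $\lambda_\alpha(0)<\ell\le\lambda_\alpha(\tau)$. This score depends only on the order of events, so exposures need not be grouped by outbreak. Let $R_*^r$ be its value for a random person in regime $r$.

\begin{proposition}\label{prop:large}
Under Assumption~\ref{a:large}, the nonnegative solution of \eqref{eq:final} is unique and continuously differentiable. Put $u_\alpha=h^{-1}d\lambda_\alpha/dt$.
\begin{enumerate}
\item[(a)] At any coverage $p$ with $p_{r'}>0$,
\begin{align}
\Delta_t(r,r')&=\sum_x\pi_x\{w_{x,r}(\lambda_{x,r})u_{x,r}-w_{x,r'}(\lambda_{x,r'})u_{x,r'}\},\label{eq:wu}\\
\bar\Delta(r,r')&=\{\E(R_*^r)-\E(R_*^{r'})\}/(h\tau).\nonumber
\end{align}
\item[(b)] Let $r=(1,m)$ and $r'=(0,m)$. Suppose that, for each $x$, the two classes have the same $e_\alpha$ and the same row of $\beta$, with $w_{x,r'}(\ell)=1-e^{-\ell}$ and $w_{x,r}(\ell)=1-e^{-\theta\ell}$ for a common $\theta>0$. If $f_a$ is the proportion of arm $a$ first infected during follow-up, then
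\[
\bar\Delta(r,r')=(f_0-f_1/\theta)/(h\tau).
\]
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:large} for a proof.

If every exposure of a previously infected person causes reinfection with the same probability $\eta$, reinfections can serve as the recorded exposures. Then $\eta R_*=\binom{W_1}{2}-\binom{W_0}{2}$, where $W_0$ and $W_1$ are the participant's numbers of infections by the end of the wave and of follow-up. In that case infection counts alone identify the sign of the population effect, without knowledge of $h$ or $\eta$.

\section{Estimation}\label{sec:est}

We return to the finite network and observe one epidemic. Each person is independently enrolled with probability $n/N$, and enrolled people are assigned to $r$ or $r'$ with equal probability. Everyone else has regime $o$. Let $R_i$ be the score \eqref{eq:score} observed in this trial, and define
\[
\hat\Delta=\frac{2}{nh\tau}\Big(\sum_{i\text{ in arm }r}R_i-\sum_{i\text{ in arm }r'}R_i\Big),\qquad
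\hat\sigma^2=\Big(\frac{2}{nh\tau}\Big)^2\sum_{i\text{ enrolled}}R_i^2 .
\]
The scores are dependent, and one participant's assignment may affect another's score. Put $\bar c_{jk}=\max_{r,r'}c_{jk}(r,r')$.

\begin{assumption}[Bounded contacts and outside risk]\label{a:bd}
There are $d<\infty$ and $\varepsilon>0$ such that $\sum_k\bar c_{jk}\le d$ and $e_j(o)\ge\varepsilon$ for all $j$.
\end{assumption}

No relation between $d$ and $\varepsilon$ is required, so the wave may be supercritical.

\begin{proposition}\label{prop:est}
Under Assumptions~\ref{a:rec}--\ref{a:obs} and~\ref{a:bd}, there is a constant $C$, depending only on $(d,\varepsilon,\eta,h,\tau)$, such that
\[
\E|\hat\Delta-\bar\Delta(r,r')|\le C\,(n^{-1/2}+n/N).
\]
Consider any sequence of populations with these five constants fixed, in which $n\to\infty$, $n^3/N^2\to0$, and $\E\{(R^r)^2\}+\E\{(R^{r'})^2\}$ is bounded away from zero. Then $\{\hat\Delta-\bar\Delta(r,r')\}/\hat\sigma$ converges in distribution to a standard normal variable.
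\end{proposition}
See Appendix~\ref{app:est} for a proof.

\section{Example}\label{sec:example}

The influenza simulation in \cite{sno} has infection risks $0.140$, $0.084$, $0.244$ and $0.098$ under the regimes $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$. We reproduce them in the model of Section~\ref{sec:large}, with one type and $p_o=1$.

Let $\lambda_0=-\log0.86$ and $\rho=\log0.756/\log0.86\approx1.855$. For $\kappa\in[0,1.05]$, set
\[
\beta_{(a,m),(a',m')}=\kappa\rho^{m+m'},\quad e_{(a,m)}=\rho^m(\lambda_0-0.14\kappa),\quad w_{(a,m)}(\ell)=k_{am}(1-e^{-\ell}),
\]
with $k_{00}=k_{01}=1$, $k_{10}=0.6$ and $k_{11}=0.098/0.244$. Then $\lambda_{(a,m)}(0)=\rho^m\lambda_0$, so the four risks do not depend on the reproduction number $\kappa$. Differentiating \eqref{eq:final} gives $u_{(a,m)}(0)=1+0.86\kappa\rho^m/(1-0.86\kappa)$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|cc}
 & & \multicolumn{2}{c}{Attributable infections}\\
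$(a,m)$ & Own risk & $\kappa=0$ & $\kappa=1.05$\\\hline
$(0,0)$ & 0.140 & 0.140 & 1.443\\
$(1,0)$ & 0.084 & 0.084 & 0.866\\
$(0,1)$ & 0.244 & 0.244 & 4.457\\
$(1,1)$ & 0.098 & 0.098 & 1.790
\end{tabular}
\caption{Two populations with the same risks in the wave. The last two columns give $w(\lambda)u$ at $t=0$, which is the limit of $\E(R_*)/(h\tau)$ as $h\tau\to0$.}
\label{tab}
\end{table}

The total efficacy is 30\% in both populations of Table~\ref{tab}. When $\kappa=0$, each vaccination averts $0.042$ infections. When $\kappa=1.05$, each vaccination adds $0.347$ infections, the sum of an immunological effect of $-0.577$ and a behavioral effect of $0.924$. The re-exposure score distinguishes the two populations.

\section{Discussion}

The effect of vaccination on recipients can have the opposite sign to its effect on the population. Under stable reciprocal contacts and a common importation rate, both can be identified in the same individually randomized trial. The additional requirement is to record exposures after the wave in participants who have already been infected.

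The results have limitations. First, the estimands are marginal, apart from Proposition~\ref{prop:rebound}(b). We do not identify the effect of a full rollout from a small trial. Second, contact intensities must be the same during and after the wave. This is doubtful if the wave was ended by seasonality or restrictions, or if beliefs change during follow-up. Third, the finite-network model treats outbreaks as separate in time and excludes independent variation in infectiousness. The large-population model needs only a common mean infectiousness, but it excludes strong ties. We have no exact identity for a model with both features. Fourth, exposures must be recorded with the same probability across people and arms. The score can be highly variable when ties are strong and $\eta$ is small, and the constant in Proposition~\ref{prop:est} is not suited to sample size calculations.

Thus the practical value of the approach depends on how well exposures can be measured. Where they can be, follow-up that is usually discarded after a participant's infection carries information about the people who were never enrolled.

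\appendix

\section{Proofs of the identification results}

\subsection{Proof of Proposition~\ref{prop:no}}\label{app:no}

\begin{proof}
Take $k$ \emph{outdoor} people with $e_j\equiv1$ and $k$ \emph{sheltered} people with $e_j\equiv0$. In population I all contact intensities are zero. In II, an outdoor person with $m=1$ has intensity one to and from each sheltered person, and all other intensities are zero. Population III keeps only the intensities of II that point towards sheltered people.

When one person is placed in any regime, that person can be infected in the wave only from outside. This gives (a). In I and III that person never receives a contact from inside, which gives (b). In I the vaccine lowers the recipient's risk and affects nobody else, so $\Delta_t<0$. In II and III we have $\psi^o(t)\le1$. Counting sheltered people who are infected by an outdoor vaccinee in the wave and have no outside contact by $t$,
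\[
\psi^{(1,1)}(t)\ge\tfrac12(1-e^{-(1-v)})\,k\,(1-e^{-1})\,e^{-h\tau}.
\]
This exceeds $\Lambda+1$ for large $k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

We use the classical percolation representation \cite{grassberger,barbour} in the following form.

\begin{lemma}\label{lem:perc}
Let $p_{jk}=p_{kj}$ on a finite vertex set. Consider a directed graph with independent arcs and an undirected graph with independent edges, present with these probabilities. An exploration maintains a growing set of reached vertices. At each step, using its history and independent auxiliary randomness, it either adds a vertex, or tests an untested link from a reached to an unreached vertex and adds the latter if the link is present. The joint law of the history and the auxiliary randomness is the same for both graphs.
\end{lemma}

\begin{proof}
A pair can be tested only while exactly one of its members is reached. It is therefore tested at most once, in one direction. In both graphs the result is a Bernoulli$(p_{jk})$ variable independent of the history and the auxiliary randomness.
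\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Draw in advance the contacts that each person would make if infected. Give each contact to $i$ two independent marks, which decide whether it can infect and whether it is recorded.

Apply Lemma~\ref{lem:perc} to the people other than $i$, with $p_{jk}=1-\exp\{-c_{jk}(o,o)\}$. The auxiliary randomness consists of all outside contacts and all contacts to and from $i$, with their marks. The successive outbreaks form an exploration, whether or not $i$ is present. We may therefore compute all expectations in \eqref{eq:main} using an undirected graph $G$ on these people, in which a whole component is infected as soon as one member is. Condition on $G$.

For a component $K$, reciprocity gives
\[
c_K:=\sum_{j\in K}c_{ij}(r,o)=\sum_{j\in K}c_{ji}(o,r).
\]
Introduce the following quantities.
\begin{itemize}
\item $D_K$ is the date of the first outside contact to $K$, or $\infty$. On $(0,\tau]$ it has density $h|K|\Pr(D_K>s)$.
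\item $F_K$ is the event that $i$, if infected, contacts $K$. Its probability is $1-e^{-c_K}$.
\item $X_K$ is the number of contacts from $K$ to $i$ that are marked for recording. It is Poisson with mean $\eta c_K$, so $\E\,\omega(X_K)=e^{c_K}-1$.
\end{itemize}
Until $i$ is infected, components can be infected only from outside. Hence $T$ is the first date at which $i$ receives an infecting contact, either from outside or from some component $K$ at date $D_K$. Define $T_K$ in the same way but ignoring $K$. Then $T<D_K$ if and only if $T_K<D_K$, and in that case $T=T_K$. For each fixed $K$, the quantities $T_K$, $D_K$, $F_K$ and $X_K$ are independent.

Without $i$, component $K$ is infected at $D_K$. With $i$, it is infected earlier exactly when $F_K$ occurs and $T<D_K$. Therefore
\begin{equation}\label{eq:Z}
Z_i^r(s)-Z_i^\emptyset(s)=\one(T\le s)+\sum_K|K|\,\one(F_K,\ T_K\le s<D_K).
\end{equation}
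Component $K$ exposes $i$ after date $T$ only if $T<D_K$ and $F_K$ fails, and it then does so at date $D_K$. Outside contacts in $(0,\tau]$ have distinct dates almost surely. Thus
\begin{equation}\label{eq:R}
R_i^r(t)=\eta^{-1}O(T,t]+\sum_K\omega(X_K)\,\one(F_K^c,\ T_K<D_K\le t),
\end{equation}
where $O(T,t]$ counts the recorded outside contacts to $i$ in $(T,t]$.

Given all other randomness, $T$ is a stopping time for the marked process of outside contacts to $i$. The first term in \eqref{eq:R} therefore has mean $h\int_0^t\Pr(T\le s)\,ds$. By independence, the term for $K$ has mean
\begin{multline*}
(e^{c_K}-1)\,e^{-c_K}\int_0^t\Pr(T_K<s)\,h|K|\Pr(D_K>s)\,ds\\
=h\int_0^t|K|\Pr(F_K,\ T_K\le s<D_K)\,ds .
\end{multline*}
Comparison with \eqref{eq:Z}, followed by averaging over $G$, gives \eqref{eq:main}. Averaging over $i$ gives \eqref{eq:contrast}. The functions $\psi^r$ are right-continuous by bounded convergence, which gives the statement about derivatives.
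\end{proof}

The three departures mentioned after Proposition~\ref{prop:main} follow from the same calculation. With unequal importation rates, $h|K|$ becomes $\sum_{j\in K}h_j$, and the first term of \eqref{eq:R} carries the rate of $i$. If the outgoing intensities of $i$ are multiplied by $\phi\in[0,1]$, the factor arising from \eqref{eq:R} is $(e^{c_K}-1)e^{-\phi c_K}$, which is at least the factor $1-e^{-\phi c_K}$ arising from \eqref{eq:Z}. For a lasting all-or-nothing vaccine, condition on the regimes and responses of the other people and delete those who are protected. The remaining people have $\theta\equiv1$ and symmetric intensities, which is all that the proof used about them.

\subsection{Proof of Proposition~\ref{prop:trial}}\label{app:trial}

\begin{proof}
The mean score in a randomized arm $r$ is $\E(R^r)$, so (a) follows from \eqref{eq:contrast}. For (b) we follow \cite{sno}. In the six-arm trial, randomization and $B=M$ give
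\begin{multline*}
\E(R^{(a,m)})=\sum_{l,s}\E(R\mid L=l,A=a,S=s,B=m,M=m)\\
\times\Pr(S=s\mid L=l,A=a,M=m)\Pr(L=l).
\end{multline*}
The two independence conditions and positivity allow $M=m$ to be replaced by $M=-1$ in both conditional terms. Finally, $h$ enters \eqref{eq:contrast} only as a common positive factor.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rebound}}\label{app:rebound}

\begin{proof}
(a) Fix $i$, use the notation of Appendix~\ref{app:main}, and put
\[
U=1+\sum_{K:\,D_K>0}|K|(1-e^{-c_K}).
\]
Its law is the same for $a=0$ and $a=1$. Condition on $G$ and on the set of components with $D_K=0$. The event $T=0$ is then independent of all contacts between $i$ and the remaining components. By \eqref{eq:Z},
\[
\E\{Z_i^r(0)-Z_i^\emptyset(0)\}=\E\{\one(T=0)U\}.
\]
If $T>0$, person $i$ is fully susceptible. Then $i$ is infected by the first outside contact that reaches either $i$ or a remaining component that would contact $i$. Component $K$ would contact $i$ with probability $1-e^{-c_K}$, so
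\[
\Pr(0<T\le t)=ht\,\E\{\one(T>0)U\}+O(t^2).
\]
Averaging over $i$ shows that $\psi^{(a,m)}(0)+g_a/h$ does not depend on $a$.

(b) Couple the waves with and without vaccination by using the same contacts. Let $I$ be the set infected in the wave with vaccination. Without vaccination every contact infects. The infected set is then $I$ together with everyone reachable from $P$ by a path in the complement of $I$. Indeed, on any path from outside to a person not in $I$, the first vertex after the last visit to $I$ belongs to $P$, as does the first vertex if the path avoids $I$.

The sets $I$ and $P$ are determined by revealing the outside contacts and the contacts made by members of $I$. Given this information, contacts within the complement of $I$ retain their original law. By Lemma~\ref{lem:perc}, for $j\notin I$ the conditional probability of a path from $P$ to $j$ in the complement equals that of a path from $j$ to $P$. Let $q_j$ be this probability. The expected number averted is $\E\sum_{j\notin I}q_j$.

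After the wave, everyone outside $I$ is fully susceptible. Two or more outside contacts occur in $(0,t]$ with probability $O(t^2)$. Hence some member of $P$ is infected in $(0,t]$ with probability $ht\,\E\sum_{j\notin I}q_j+O(t^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}\label{app:large}

\begin{proof}
Every nonnegative solution is positive. Let $\lambda$ and $\tilde\lambda$ be two of them, and suppose that $k=\min_\alpha\lambda_\alpha/\tilde\lambda_\alpha<1$. Monotonicity and concavity give $w_\gamma(\lambda_\gamma)\ge k\,w_\gamma(\tilde\lambda_\gamma)$. Then $\lambda_\alpha\ge k\tilde\lambda_\alpha+(1-k)e_\alpha>k\tilde\lambda_\alpha$ for all $\alpha$, a contradiction. Exchanging the two solutions proves uniqueness.

Let $J$ be the diagonal matrix with entries $\mu_\alpha w_\alpha'(\lambda_\alpha)$. Since $\ell w_\alpha'(\ell)\le w_\alpha(\ell)$, we have $\beta J\lambda\le\lambda-e<\lambda$ in each coordinate. The nonnegative matrix $\beta J$ therefore has spectral radius below one. By the implicit function theorem and uniqueness, $\lambda$ is continuously differentiable in $(\mu,t)$, and
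\[
u=(\mathrm{Id}-\beta J)^{-1}\one\ge\one .
\]
Let a dot denote the derivative as mass is moved from $p_{r'}$ to $p_r$. Put $b_\alpha=\dot\mu_\alpha w_\alpha(\lambda_\alpha)$, and let $v_\alpha$ be the derivative of $\mu_\alpha w_\alpha(\lambda_\alpha)$. Then $\dot\lambda=\beta v$ and $v=b+J\beta v$. Because $\beta$ is symmetric,
\[
\Delta_t(r,r')=\one^\top(\mathrm{Id}-J\beta)^{-1}b=\{(\mathrm{Id}-\beta J)^{-1}\one\}^\top b=u^\top b .
\]
This is \eqref{eq:wu}. Recorded exposures have intensity $\eta$ whenever $W(\ell-)>0$. The mean of $R_*$ in class $\alpha$ is therefore
\[
\int_{\lambda_\alpha(0)}^{\lambda_\alpha(\tau)}w_\alpha(\ell)\,d\ell=h\int_0^\tau w_\alpha\{\lambda_\alpha(t)\}u_\alpha(t)\,dt ,
\]
which completes (a). In (b), the two classes of type $x$ have the same force $\lambda_x(t)$, so
\[
h\tau\bar\Delta(r,r')=\sum_x\pi_x\int_{\lambda_x(0)}^{\lambda_x(\tau)}(e^{-\ell}-e^{-\theta\ell})\,d\ell=f_0-f_1/\theta .\qedhere
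\]
\end{proof}

\section{Proof of Proposition~\ref{prop:est}}\label{app:est}

We show that each score is determined by a small random set of people, and that no person belongs to many of these sets. Throughout, $C$ denotes constants that depend only on $(d,\varepsilon,\eta,h,\tau)$. Put $q=n/N$ and $\delta=1-e^{-\varepsilon}$.

\subsection{A local construction of the scores}

Let $\xi_k$ contain all randomness in the contacts \emph{received} by $k$. It consists of a Poisson$(\bar c_{jk})$ number of potential contacts from each $j$, a Poisson$\{\max_re_k(r)\}$ number of potential outside contacts at date $0$, and the outside contacts in $(0,\tau]$. Each contact has three independent uniform marks. The first thins the potential contacts to the intensity required by the regimes, the second decides infection, and the third decides recording. The $\xi_k$ are independent, and $\xi=(\xi_1,\dots,\xi_N)$ defines the epidemic under all assignments at once. Enrollment and assignment are independent of $\xi$.

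Let $H_i$ be the number of potential contacts to $i$ from inside the population, plus the number of outside contacts to $i$ in $(0,\tau]$. It is Poisson with mean at most $d+h\tau$. Since $\omega(x)+\omega(y)\le\omega(x+y)$, the score of $i$ is at most $\omega(H_i)$ under every assignment. Every fixed moment of $\omega(H_i)$ is bounded by a constant.

Call $k$ a \emph{seed} if it has an outside contact at date $0$ under regime $o$. For $j\ne i$, define a backward breadth-first search as follows. Start with $j$ in a queue. Remove the first person $k$ from the queue and read $\xi_k$. Stop if $k$ is a seed. Otherwise append, in order of their labels, all people other than $i$ who have not yet been queued and who have a contact to $k$ under the status quo. Continue until a seed is found or the queue is empty. Let $Q_{ij}$ be the set of people read.

Let $Q_i$ consist of $i$ and the sets $Q_{ij}$ for all $j$ with a potential contact to $i$. Let $Q_i^+$ consist of $Q_i$ and everyone with a potential contact to $Q_i$.

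\begin{lemma}\label{lem:local}
The scores $R_i^r$ are determined by $Q_i$ and $(\xi_k)_{k\in Q_i}$. If $i$ is assigned to $r$ and no other member of $Q_i^+$ is enrolled, then $R_i=R_i^r$. Moreover,
\[
\E(|Q_i^+|\mid\xi_i)\le1+H_i(1+d)/\delta .
\]
\end{lemma}

\begin{proof}
Suppose that everyone in $Q_i^+\setminus\{i\}$ has regime $o$, and let $j$ have a potential contact to $i$. If the search from $j$ finds a seed, then $j$ is infected at date $0$ along a path in $Q_{ij}$. Otherwise, the only contacts entering $Q_{ij}$ come from outside the population or from $i$. Person $j$ is then infected at the first outside contact to $Q_{ij}$, or at the infection date of $i$ if this is earlier and $i$ contacts $Q_{ij}$.

The variables read therefore determine the date at which each such $j$ would be infected without $i$. Together with $\xi_i$, these dates determine the infection date of $i$. This in turn determines the actual dates of all contacts to $i$, and hence the score. The calculation is the same whatever the regimes outside $Q_i^+$, which proves the first two claims.

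Within one search, each person read is a seed with conditional probability at least $\delta$, so $\E|Q_{ij}|\le1/\delta$. The event $k\in Q_{ij}$ is independent of $\xi_k$. The expected number of potential contacts to $Q_{ij}$ from inside the population is therefore at most $d/\delta$. The searches do not read $\xi_i$, and at most $H_i$ of them are used.
\end{proof}

\subsection{No person is read often}

\begin{lemma}\label{lem:reveal}
For every $k$, $\sum_i\Pr(k\in Q_i)\le C$.
\end{lemma}

\begin{proof}
Let $G$ now be the undirected graph on the whole population with edge probabilities $1-\exp\{-c_{jl}(o,o)\}$, with independent seeds. Let $Q_j^G$ be the set read by the same search from $j$ in $G$, with nobody excluded.

By Lemma~\ref{lem:perc}, applied to the reversed arcs, $Q_{ij}$ has the law of the search in $G$ with $i$ deleted. The event that $i$ is isolated in $G$ is independent of that search and has probability at least $e^{-d}$. On this event the two searches coincide. Hence $\Pr(k\in Q_{ij})\le e^d\Pr(k\in Q_j^G)$. Since $Q_{ij}$ is independent of $\xi_i$,
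\[
\sum_i\Pr(k\in Q_i)\le1+\sum_i\sum_{j\ne i}\bar c_{ji}\Pr(k\in Q_{ij})\le1+de^d\sum_j\Pr(k\in Q_j^G).
\]

Fix $G$. For $j\ne k$ in the component of $k$, put
\[
\mathcal B(j)=\{v:\operatorname{dist}(j,v)<\operatorname{dist}(j,k)\}.
\]
The search from $j$ reads $k$ only if $\mathcal B(j)$ contains no seed. This has probability at most $(1-\delta)^{|\mathcal B(j)|}$. Let $\nu$ be the number of vertices at distance one or two from $k$. We claim that, for every integer $b\ge1$,
\begin{equation}\label{eq:count}
\#\{j:|\mathcal B(j)|\le b\}\le\nu\, b^{\lceil\log_2b\rceil}.
\end{equation}

Let $D=\operatorname{dist}(j,k)$. Choose $j'$ on a shortest path from $j$ to $k$, at distance $D'=\lfloor D/2\rfloor+1\le D$ from $k$. The triangle inequality gives $\mathcal B(j')\subseteq\mathcal B(j)$. Also $j\in\mathcal B(j')$, because $D-D'<D'$.

Let $n_s$ count the vertices $j$ with $|\mathcal B(j)|\le b$ and $D\le2^s+1$. If $j$ is counted by $n_s$ with $s\ge1$, then $j'$ is counted by $n_{s-1}$. Each $j'$ arises from at most $|\mathcal B(j')|\le b$ vertices $j$. Thus $n_s\le b\,n_{s-1}$, and $n_0\le\nu$. Finally, $\mathcal B(j)$ contains $D$ vertices of the shortest path, so $|\mathcal B(j)|\le b$ implies $D\le b$. Taking $s=\lceil\log_2b\rceil$ proves \eqref{eq:count}.

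Since $\E\nu\le d+d^2$,
\[
\sum_j\Pr(k\in Q_j^G)\le1+(d+d^2)\sum_{b\ge1}b^{\lceil\log_2b\rceil}(1-\delta)^b<\infty .\qedhere
\]
\end{proof}

The next lemma uses a collision argument for query algorithms, as in \cite{bsw}.

\begin{lemma}\label{lem:var}
Let $f_i$ be $R_i^r$ for all $i$, or $(R_i^r)^2$ for all $i$. Then $\operatorname{Var}(N^{-1}\sum_if_i)\le CN^{-3/4}$.
\end{lemma}

\begin{proof}
Fix $i$ and $l$. Obtain $\xi'$ from $\xi$ by independently resampling the coordinates in $Q_i(\xi)$. The set $Q_i$ is found by reading coordinates one at a time, so the unread coordinates retain their product law. Hence $\xi'$ has the law of $\xi$ and is independent of $Q_i(\xi)$ and $f_i(\xi)$.

If $Q_l(\xi')$ and $Q_i(\xi)$ are disjoint, then $f_l(\xi')=f_l(\xi)$. Let $\pi_{il}$ be the probability that they intersect. H\"older's inequality gives
\[
|\operatorname{Cov}(f_i,f_l)|=\big|\E[f_i(\xi)\{f_l(\xi)-f_l(\xi')\}]\big|\le2\|f_i\|_8\|f_l\|_8\,\pi_{il}^{3/4}\le C\pi_{il}^{3/4}.
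\]
By independence and Lemma~\ref{lem:reveal},
\[
\sum_{i,l}\pi_{il}\le\sum_k\Big\{\sum_i\Pr(k\in Q_i)\Big\}^2\le CN .
\]
Jensen's inequality now gives $N^{-2}\sum_{i,l}\pi_{il}^{3/4}\le CN^{-3/4}$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Define $\tilde\Delta$ and $\tilde\sigma^2$ like $\hat\Delta$ and $\hat\sigma^2$, with each $R_i$ replaced by $R_i^r$ or $R_i^{r'}$ according to the arm. Given $\xi$, the probability that $i$ and another member of $Q_i^+$ are both enrolled is at most $q^2|Q_i^+|$. Lemma~\ref{lem:local} therefore gives
\begin{equation}\label{eq:inter}
\E|\hat\Delta-\tilde\Delta|\le\frac{2q^2}{nh\tau}\sum_i\E\{\omega(H_i)|Q_i^+|\}\le Cq .
\end{equation}
The same argument with $\omega(H_i)^2$ gives $n\,\E|\hat\sigma^2-\tilde\sigma^2|\le Cq$.

Put
\[
\Delta^\xi=\frac1{Nh\tau}\sum_i(R_i^r-R_i^{r'}),\qquad
V=\frac{2}{Nh^2\tau^2}\sum_i\{(R_i^r)^2+(R_i^{r'})^2\}.
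\]
Given $\xi$, the estimator $\tilde\Delta$ is a sum of independent terms. Its conditional mean is $\Delta^\xi$, and its conditional variance lies between $(1-q/2)V/n$ and $V/n$. Hence $\E|\tilde\Delta-\Delta^\xi|\le Cn^{-1/2}$.

By Proposition~\ref{prop:main}, $\E\Delta^\xi=\bar\Delta(r,r')$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:epi}
\E|\Delta^\xi-\bar\Delta(r,r')|\le CN^{-3/8}.
\end{equation}
The error bound follows, because
\[
N^{-3/8}\le N^{-1/3}=(n^{-1/2})^{2/3}(n/N)^{1/3}\le n^{-1/2}+n/N .
\]

Now suppose that $n\to\infty$ and $n^3/N^2\to0$. Then the right sides of \eqref{eq:inter} and \eqref{eq:epi} are $o(n^{-1/2})$. Lemma~\ref{lem:var} gives $V-\E V\to0$ in probability, and $\E V$ is bounded away from zero and infinity. The conditional third absolute central moments of the terms of $\tilde\Delta$ sum to at most $Cqn^{-3}\sum_i\omega(H_i)^3=O_P(n^{-2})$. The Berry--Esseen inequality, applied given $\xi$, shows that $(\tilde\Delta-\Delta^\xi)/\sqrt{V/n}$ is asymptotically standard normal.

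Finally, $n\tilde\sigma^2$ has conditional mean $V$ and conditional variance $O_P(1/n)$. Thus $n\hat\sigma^2/V\to1$ in probability, and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
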